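# Directional hypomonotonicity, cyclicity and evolution equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis and Georgiev introduced d-hypomonotonicity, a directional weakening of hypomonotonicity, in order to integrate multivalued operators. We ask whether such operators also generate a flow. In a Hilbert space, let $T=A+S$, where $A$ is maximal monotone and $S$ is weakly upper semicontinuous with nonempty weakly compact convex values. Suppose that the least-norm element $v_0$ of $-T(x_0)$ is nonzero and that $S$ is hypomonotone near $x_0$ merely for increments in a cone around $v_0$. We prove that $x'\in-T(x)$ has exactly one local Lipschitz solution leaving $x_0$ with velocity $v_0$. No other solution leaves $x_0$ if $S$ is single-valued, or if $S$ is cyclically hypomonotone and $A$ is a subdifferential. In particular, the subgradient flow of a locally Lipschitz d-weakly convex function exists locally and is unique until it meets a critical point, although the function may be weakly convex on no ball. Uniqueness can fail at a critical point and, without cyclicity, at a noncritical point too.

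**Key words** Hypomonotonicity, cyclicity, differential inclusion, gradient flow.

**AMS Subject Classification** *Primary* 34G25; 47H05; *Secondary* 49J52; 34A12.

## 1 Introduction

Rockafellar [12] characterized the subdifferentials of lower-$C^2$ functions by hypomonotonicity, that is, by the local validity of
$$\langle \xi_1-\xi_2,x_1-x_2\rangle\ge-\rho\|x_1-x_2\|^2,\qquad \xi_i\in S(x_i).\tag{1}$$
Daniilidis and Georgiev [4] call $S$ *d-hypomonotone* if (1) holds locally for increments close to any given direction, with constants that depend on the direction (Definition 1). They also define *cyclic hypomonotonicity*, a stronger property involving subdivisions of closed polygonal paths. They prove that on a connected open subset of its domain, an operator is maximal cyclically hypomonotone exactly when it is the Clarke subdifferential of a locally Lipschitz *d-weakly convex* function. These functions are precisely the locally Lipschitz ones with a d-hypomonotone subdifferential ([4, Theorems 11 and 14]).

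**Flows of weakly monotone operators**

Inequality (1) has a second classical use. In a Hilbert space it replaces compactness in the study of
$$x'(t)\in-T(x(t)),\qquad T=A+S,\tag{2}$$
where $A$ is maximal monotone. The theory of Kōmura [9] and Brézis [2] gives the following.

**(K)** If $S$ is Lipschitz, then (2) has a unique solution from each point of $\operatorname{dom}A$, and its right derivative is always the least-norm element of $-T(x(t))$.

One proves uniqueness by applying (1) to the difference of two solutions. The direction of this difference is not under control, so the argument gives nothing for d-hypomonotone operators. It is natural to ask whether these operators generate a flow at all, and whether cyclicity matters.

We answer both questions when $S$ is a cusco (Section 2.1). This covers maximal d-hypomonotone operators on an open subset of their domain, and Clarke subdifferentials of locally Lipschitz functions. Solutions are understood to be locally Lipschitz. Let $v_0$ be the least-norm element of $-T(x_0)$, and assume $v_0\ne0$.

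**(E)** If $S$ is hypomonotone at $x_0$ *in the single direction of $v_0$*, then (2) has exactly one local solution leaving $x_0$ with velocity $v_0$.

**(U)** If, moreover, $S(x_0)$ is a singleton, or $S$ is cyclically hypomonotone and $A$ is a subdifferential, then no other solution leaves $x_0$.

The extensions of (K) to $\varphi$-monotone operators [5] and to primal lower nice functions [11] allow unbounded nonmonotone terms, which we do not. For locally bounded subdifferentials, however, their hypotheses reduce to (1) in all directions. Other existence results use compactness ([13]), or replace the right side of (1) by a more general modulus ([6]). We assume no norm compactness, and our operators may violate any prescribed one-sided modulus on every ball (Proposition 10).

The closest directional results known to us concern uniqueness in $\mathbb R^n$. Bressan [1] assumes bounded variation along a cone containing the velocities. Siegmund, Nowak and Diblík [14] and Cid and Tojo [3] assume a Lipschitz condition along hypersurfaces *transversal* to the flow. Our condition is one-sided and concerns only increments almost *parallel* to the flow. As a uniqueness criterion it appears to be new even in the plane.

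Comparing a solution with its own time translates is a standard device in the proof of (K). Here we compare a second solution with two translates of the first, one ahead and one behind. Both differences lie in the admissible cone, and the parallelogram law then controls the distance in all remaining directions. A version of the same argument makes a Galerkin scheme converge in norm.

In Section 2 we prove (E). In Section 3 we prove (U) and derive the flow of a d-hypomonotone operator. Section 4 gives examples showing the role of each hypothesis.

## 2 Directional hypomonotonicity and existence

### 2.1 Operators and solutions

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is open, $A$ is maximal monotone on $H$, and $S:\Omega\rightrightarrows H$ is a *cusco*. This means that $S$ is norm-to-weak upper semicontinuous, with nonempty weakly compact convex values. Such an $S$ is locally bounded, and for $x\in\Omega$, $u\in H$,
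$$\lim_{r\to0}\ \sup\{\langle\xi,u\rangle:\xi\in S(B(x,r))\}=\max\{\langle\xi,u\rangle:\xi\in S(x)\}.\tag{3}$$
We recall from [2] that $(I+hA)^{-1}$ is everywhere defined and nonexpansive for $h>0$, and that the graph of $A$ is sequentially closed in the norm $\times$ weak topology.

Set $T=A+S$ and $D=\Omega\cap\operatorname{dom}A$. For $x\in D$ the set $T(x)$ is closed and convex. Its least-norm element $T^0(x)$ satisfies
$$\langle u,T^0(x)\rangle\ge\|T^0(x)\|^2\quad\text{for all }u\in T(x).\tag{4}$$
We call $x$ an *equilibrium* if $T^0(x)=0$. A *solution* is a locally Lipschitz map from an interval into $\Omega$ that satisfies (2) almost everywhere. By the closedness of $A$, all its values lie in $D$. A solution on $[0,b)$ is *slow* if $x'_+(t)=-T^0(x(t))$ for every $t$.

**Definition 1** *Let $x_0\in\Omega$ and $\|e\|=1$. The operator $S$ is* hypomonotone at $x_0$ in the direction $e$ *if there are $\delta,\rho>0$ such that* (1) *holds whenever*
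$$x_1,x_2\in B(x_0,\delta),\qquad x_1\neq x_2,\qquad \Big\|\frac{x_1-x_2}{\|x_1-x_2\|}-e\Big\|<\delta .$$
*It is* d-hypomonotone ([4, Definition 3]) *if this is so for all $x_0$ and $e$.*

**Remark 1.** A d-hypomonotone operator $S$ with nonempty values on $\Omega$ is locally bounded ([4, Proposition 8]). The cusco $x\mapsto\bigcap_r\overline{\operatorname{co}}\,S(B(x,r))$ contains $S$ and satisfies the same inequalities, because the conditions on $(x_1,x_2)$ are open. Hence maximal d-hypomonotone operators are cuscos.

**Lemma 2** *Let $x_0\in D$, $v_0=-T^0(x_0)$ and $R,\varepsilon>0$. There is $r>0$ such that*
$$\langle-\alpha-\xi,v_0\rangle\ge\|v_0\|^2-\varepsilon$$
*whenever $\alpha\in A(B(x_0,r))$, $\|\alpha\|\le R$ and $\xi\in\operatorname{co}S(B(x_0,r))$.*

**Proof** Otherwise there are bounded sequences $\alpha_k,\xi_k$ violating the inequality, with $r_k\to0$. Along a subsequence they converge weakly to some $\alpha\in A(x_0)$ and, by (3), some $\xi\in S(x_0)$. This contradicts (4). $\square$

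### 2.2 Construction of a solution

Assume that $x_0\in D$, that $v_0=-T^0(x_0)\neq0$, and that $S$ is hypomonotone at $x_0$ in the direction $e=v_0/\|v_0\|$. After a translation and a rescaling of $T$ and of time, we have $x_0=0$ and $v_0=e$. Write
$$-e=\alpha_0+\xi_0,\qquad\alpha_0\in A(0),\quad\xi_0\in S(0).$$
Take $\delta<1$ and $\rho$ as in Definition 1, with $B(0,\delta)\subset\Omega$ and $S$ bounded by $M$ on this ball. Since $\|z/\|z\|-e\|\le2\|z/\tau-e\|$ for $z\ne0$ and $\tau>0$, all $x_i\in B(0,\delta)$ and $\xi_i\in S(x_i)$ satisfy
$$\|x_1-x_2-\tau e\|<\frac{\delta\tau}2\ \Longrightarrow\ \langle\xi_1-\xi_2,x_1-x_2\rangle\ge-\rho\|x_1-x_2\|^2\ge-4\rho\tau^2.\tag{5}$$
Set
$$\beta=\delta/10,\qquad\eta=\beta^2/10,\qquad\varepsilon=\eta^2/5.$$
Let $r<\delta$ be given by Lemma 2 for this $\varepsilon$ and $R=M+3$. Fix $c>0$ with $6c<r$ and $6\rho c\le\varepsilon$. In particular $16\rho c\le\eta$.

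The next lemma provides one step of an implicit scheme.

**Lemma 3** *Let $P$ be the orthogonal projection onto a finite-dimensional subspace $F\ni e$, and let $h>0$ and $\|z\|+2h\le6c$. Suppose that*
$$u=-\alpha-P\xi,\qquad\alpha\in A(z),\quad\xi\in S(Pz),\qquad\|u\|\le(1-\rho h)(1+\varepsilon).$$
*Then there are $v\in H$, $\alpha'\in A(z+hv)$ and $\xi'\in S(P(z+hv))$ such that*
$$v=-\alpha'-P\xi',\qquad\|v\|\le\frac{\|u\|}{1-\rho h},\qquad\|v-e\|\le\eta .$$

**Proof** For $p\in F$ set $v_p=h^{-1}\big((I+hA)^{-1}(z-hp)-z\big)$. Then $v_p$ is continuous in $p$, and $-v_p-p\in A(z+hv_p)$. Choose a continuous $\theta:H\to[0,1]$ equal to $1$ on $\overline B(e,\eta)$ and to $0$ outside $B(e,2\eta)$. Define
$$\Phi(p)=\theta(v_p)\,PS(P(z+hv_p))+(1-\theta(v_p))\,P\xi,$$
the first term being $\{0\}$ when $\theta(v_p)=0$. This map has closed graph and nonempty convex values in the closed ball of radius $M$ of $F$. By Kakutani's theorem it has a fixed point $p$.

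Write $v=v_p$, $\theta=\theta(v)$ and $\alpha'=-v-p$. Then $p=P\zeta$ with $\zeta=\theta\xi'+(1-\theta)\xi$, where $\xi'\in S(P(z+hv))$ if $\theta>0$, and $\xi'=\xi$ otherwise. The inequality $\langle\alpha'-\alpha,v\rangle\ge0$ reads
$$\|v\|^2\le\langle u,v\rangle-\theta\langle\xi'-\xi,Pv\rangle.$$
If $\theta>0$, then $\|Pv-e\|<2\eta$, so (5) with $\tau=h$ gives $\langle\xi'-\xi,Pv\rangle\ge-\rho h\|v\|^2$. In either case
$$\|v\|\le\|u\|/(1-\rho h)\le1+\varepsilon.$$
Thus $z+hv\in B(0,r)$ and $\|\alpha'\|\le M+2$. Since $Pe=e$, Lemma 2 yields $\langle v,e\rangle=\langle-\alpha'-\zeta,e\rangle\ge1-\varepsilon$. Therefore
$$\|v-e\|^2\le(1+\varepsilon)^2-2(1-\varepsilon)+1\le\eta^2.$$
Hence $\theta=1$, and the lemma follows. $\square$

**Proposition 4** *There is a solution $x$ on $[0,2c]$ with $x(0)=0$, $x'_+(0)=e$ and $\|x'-e\|\le\eta$ almost everywhere.*

**Proof** *Step 1. The approximations.* Let $h_n=3c/n$. Given a finite-dimensional subspace $F_n$ containing $e$ and $\xi_0$, with projection $P_n$, apply Lemma 3 $n$ times, starting from $(z,\alpha,\xi)=(0,\alpha_0,\xi_0)$. This is possible because, for $k\le n$,
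$$(1-\rho h_n)^{-k}\le(1-\rho kh_n)^{-1}\le1+\varepsilon.\tag{6}$$
We obtain a piecewise affine curve $x_n$ on $[0,3c]$ with $x_n(0)=0$, and step functions $\bar x_n$ (the right endpoint of each step), $\alpha_n$ and $\xi_n$, such that
$$-x_n'=\alpha_n+P_n\xi_n,\qquad\alpha_n\in A(\bar x_n),\qquad\xi_n\in S(P_n\bar x_n),$$
$$\|x_n'-e\|\le\eta,\qquad\|\bar x_n-x_n\|\le2h_n.$$

Choose the subspaces inductively, so that $F_{n+1}$ contains $F_n$ and the finitely many values of $\bar x_n$ and $\xi_n$. All our functions then take values in $Y=\overline{\bigcup F_n}$, and $P_n\to I$ pointwise on $Y$.

Along a subsequence, $x_n'\rightharpoonup x'$ and $\xi_n\rightharpoonup\xi$ in $L^2(0,3c;Y)$, where $x(0)=0$. Then $x_n(t)\rightharpoonup x(t)$ for every $t$, $\|x'-e\|\le\eta$ almost everywhere, and $P_nx\to x$ uniformly. By the Arzelà–Ascoli theorem we may also assume that $\|x_n-x\|$ converges uniformly to a continuous function $\psi$, with $\psi(0)=0$.

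*Step 2. The function $\psi$ vanishes on $[0,2c]$.* Suppose not. Then there are $\tau\in(0,c]$ and a first time $t_1\in(0,2c]$ at which $\psi(t_1)=\beta\tau$. For large $n$ we have $\|P_n\bar x_n-x\|\le2\beta\tau$ on $[0,t_1]$. Hence, for $m>n$ large, $t\in[0,t_1]$ and $s=t+\tau$,
$$\|P_n\bar x_n(s)-P_m\bar x_m(t)-\tau e\|\le\eta\tau+4h_n+4\beta\tau<\delta\tau/2,$$
and (5) applies to these two points. Since $\xi_n(s)$ and $\bar x_n(s)$ belong to $F_m$,
$$\begin{aligned}&\langle P_n\xi_n(s)-P_m\xi_m(t),\bar x_n(s)-\bar x_m(t)\rangle\\&\qquad=\langle\xi_n(s)-\xi_m(t),P_n\bar x_n(s)-P_m\bar x_m(t)\rangle+E_{nm}(t),\end{aligned}$$
where
$$E_{nm}(t)=\langle\xi_n(s),(I-P_n)\bar x_m(t)\rangle-\langle(I-P_n)\xi_m(t),\bar x_n(s)\rangle .$$
Using the monotonicity of $A$ and $\|x_n'(s)-x_m'(t)\|\le1$, we get
$$\frac12\frac d{dt}\|x_n(t+\tau)-x_m(t)\|^2\le4\rho\tau^2-E_{nm}(t)+4h_n.$$
Integration gives
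$$\|x_n(t_1+\tau)-x_m(t_1)\|^2\le(1+\eta)^2\tau^2+\eta\tau^2+16ch_n-2\int_0^{t_1}E_{nm}\,dt.\tag{7}$$

Let $m\to\infty$. By weak convergence, the integral tends to
$$\int_0^{t_1}\big(\langle\xi_n(t+\tau),(I-P_n)x(t)\rangle-\langle(I-P_n)\xi(t),\bar x_n(t+\tau)\rangle\big)\,dt,$$
which tends to $0$ as $n\to\infty$. Also by weak convergence, the left side of (7) tends to
$$\|x_n(t_1+\tau)-x(t_1)\|^2+\psi(t_1)^2.$$
As $n\to\infty$, the lower limit of the first term is at least $\|x(t_1+\tau)-x(t_1)\|^2\ge(1-\eta)^2\tau^2$. Thus
$$(1-\eta)^2+\beta^2\le(1+\eta)^2+\eta,$$
that is, $\beta^2\le5\eta=\beta^2/2$. This is a contradiction.

*Step 3. Passage to the limit.* By Step 2, $\bar x_n$ and $P_n\bar x_n$ converge uniformly to $x$ on $[0,2c]$. Moreover $P_n\xi_n\rightharpoonup\xi$, so $\alpha_n\rightharpoonup\alpha:=-x'-\xi$. By Mazur's lemma, suitable convex combinations of the tails of $(\alpha_n,\xi_n)$ converge to $(\alpha,\xi)$ almost everywhere.

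At such a time $t$, formula (3) gives $\xi(t)\in S(x(t))$. Since the $\alpha_n$ are uniformly bounded, we also get $\langle\alpha(t)-y^*,x(t)-y\rangle\ge0$ whenever $y^*\in A(y)$. Thus $\alpha(t)\in A(x(t))$, and $x$ is a solution.

Finally, (6) gives $\|x'(t)\|\le(1-\rho t)^{-1}$ almost everywhere. Lemma 2 gives $\langle x'(t),e\rangle\ge1-o(1)$ as $t\to0$ outside a null set. Hence $x'(t)\to e$ outside a null set, and $x'_+(0)=e$. $\square$

### 2.3 Comparison with two translates

In the next result nothing is assumed about the direction in which $y$ moves.

**Proposition 5** *Let $x$ be as in Proposition 4, let $y$ be a solution on $[s,s']\subset(0,c]$, and let $0<\tau\le s$. If $\|y(s)-x(s)\|\le\beta\tau/2$, then $\|y-x\|<\beta\tau$ on $[s,s']$.*

**Proof** Put $z=y-x$ and suppose that there is a first time $t_1$ with $\|z(t_1)\|=\beta\tau$. For $t\in[s,t_1]$ set $d_\pm(t)=y(t)-x(t\pm\tau)$. Then
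$$\|d_\pm-(z\mp\tau e)\|\le\eta\tau.\tag{8}$$
In particular $\|d_\pm\pm\tau e\|<\delta\tau/2$, and all points involved lie in $B(0,\delta)$. By (5) and the monotonicity of $A$, the function $\Sigma=\|d_+\|^2+\|d_-\|^2$ satisfies $\Sigma'\le16\rho\tau^2$ almost everywhere. Hence
$$\Sigma(t_1)-\Sigma(s)\le\eta\tau^2.$$
On the other hand, (8) and the parallelogram law give
$$\big|\Sigma-2\|z\|^2-2\tau^2\big|\le6\eta\tau^2.$$
It follows that $2\beta^2-\beta^2/2\le13\eta$, contrary to $\eta=\beta^2/10$. $\square$

We can now state (E) precisely.

**Theorem 6** *Let $x_0\in D$ and $v_0=-T^0(x_0)\ne0$. Assume that $S$ is hypomonotone at $x_0$ in the direction $v_0/\|v_0\|$. Then there are $c,\kappa>0$ and a solution $x$ on $[0,c]$, with $x(0)=x_0$ and $x'_+(0)=v_0$, such that:*

(i) *every solution $y$ on $[s,s']\subset(0,c]$ with $\|y(s)-x(s)\|\le\kappa s$ satisfies*
$$\|y(t)-x(t)\|\le2\|y(s)-x(s)\|\qquad(s\le t\le s');$$

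(ii) *every solution $y$ with $y(0)=x_0$ and $y'_+(0)=v_0$ agrees with $x$ on their common interval.*

**Proof** In the above normalization take $\kappa=\beta/2$. For (i), apply Proposition 5 with $\tau=\|y(s)-x(s)\|/\kappa$, or let $\tau\to0$ if $y(s)=x(s)$. In (ii) we have $\|y(s)-x(s)\|=o(s)$, so it suffices to let $s\to0$ in (i). $\square$

## 3 Cyclicity and uniqueness

It remains to decide whether a solution can leave $x_0$ in some other way. We keep the notation and normalization of Section 2.2.

If $S=\partial f$ is a Clarke subdifferential, Lebourg's mean value theorem [10] and (1) give
$$f(x_2)-f(x_1)\ge\langle\xi_1,x_2-x_1\rangle-\rho\|x_2-x_1\|^2,\qquad\xi_1\in S(x_1),\tag{9}$$
for the pairs of Definition 1, taken in either order (compare [4, Lemma 9]).

The next lemma derives estimates in all directions from the hypothesis in one direction. A related passage from directional convexity to supporting functionals appears in the work of Kirchheim and Kristensen [8].

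**Lemma 7** (i) *If $\langle\cdot,e\rangle$ is constant on $S(0)$, then for every $\gamma>0$ and all $y_1,y_2$ sufficiently close to $0$,*
$$\langle\xi_1-\xi_2,y_1-y_2\rangle\ge-\gamma\|y_1-y_2\|,\qquad\xi_i\in S(y_i).$$

(ii) *If $S=\partial f$ near $0$ with $f$ locally Lipschitz, then $f(z)\ge f(0)+\langle\xi_0,z\rangle-o(\|z\|)$.*

**Proof** (i) Let $y_1\ne y_2$. Put $\tau=2\|y_1-y_2\|/\delta$ and $z=\frac12(y_1+y_2)+\tau e$, and take $\zeta\in S(z)$. Apply (5) to $(z,y_1)$ and to $(z,y_2)$, and add the results:
$$\tfrac12\langle\xi_1-\xi_2,y_1-y_2\rangle\ge-\tau\big(\langle2\zeta-\xi_1-\xi_2,e\rangle+8\rho\tau\big).$$
By (3) with $u=\pm e$, the bracket tends to $0$ as $y_1,y_2\to0$.

(ii) By (4), $\xi_0$ maximizes $\langle\cdot,e\rangle$ on $S(0)$. For small $z\neq0$ put $\tau=3\|z\|/\delta$. Then (9) gives
$$f(z+\tau e)-f(0)\ge\langle\xi_0,z\rangle+\tau\langle\xi_0,e\rangle-4\rho\tau^2.$$
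The mean value theorem and (3) give $f(z+\tau e)-f(z)\le\tau\langle\xi_0,e\rangle+o(\tau)$. Subtracting yields the assertion. $\square$

**Theorem 8** *In the setting of Theorem 6, assume one of the following:*

(a) *$\langle\cdot,v_0\rangle$ is constant on $S(x_0)$, for instance $S(x_0)$ is a singleton;*

(b) *$S$ is cyclically hypomonotone, and $A=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous.*

*Let $y_k$ be solutions on $[0,c']$, $0<c'\le c$, with $y_k(0)\to x_0$ and, in case* (b), *$\varphi(y_k(0))\to\varphi(x_0)$. Then $y_k\to x$ uniformly on $[0,c']$. In particular, every solution starting at $x_0$ agrees with $x$ on their common interval.*

**Proof** By Theorem 6(i), it suffices to show that
$$\limsup_{k\to\infty}\ \max_{[0,s]}\|y_k-x\|=o(s)\qquad(s\to0).\tag{10}$$
Put $L=\|\alpha_0\|+M$. While a solution $y$ stays in $B(0,\delta)$, the monotonicity of $A$ gives $\langle y',y\rangle\le L\|y\|$. Hence, for small $s$ and large $k$, both $x$ and $y_k$ map $[0,s]$ into $B(0,2Ls)$. Fix $\gamma>0$.

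*Case* (a). For small $s$, Lemma 7(i) gives $\|y_k(t)-x(t)\|\le\|y_k(0)\|+\gamma t$ on $[0,s]$. This proves (10).

*Case* (b). By [4, Propositions 6 and 10, Theorem 14], $S$ is d-hypomonotone and equals $\partial f$ on $B(0,\delta)$ for a locally Lipschitz $f$. Set
$$E(z)=\varphi(z)+f(z)-\varphi(0)-f(0)+\langle e,z\rangle .$$
Since $\alpha_0+\xi_0+e=0$, Lemma 7(ii) gives $E(z)\ge-o(\|z\|)$.

Let $y=y_k$, and write $-y'=\alpha+\xi$ with $\alpha\in\partial\varphi(y)$ and $\xi\in S(y)$ almost everywhere on $[0,s]$. The vectors $\alpha$ are essentially bounded. By closedness, $\partial\varphi(y(t))$ contains a vector with the same bound for every $t$, so $\varphi\circ y$ is Lipschitz.

At a time where $y$, $\varphi\circ y$ and $f\circ y$ are differentiable, the subgradient inequality, used on both sides of that time, gives $(\varphi\circ y)'=\langle\alpha,y'\rangle$. In the same way, (9) at the point $y(t)$ and in the direction of $y'(t)$ gives $(f\circ y)'=\langle\xi,y'\rangle$. This last equality is trivial if $y'(t)=0$. Thus, almost everywhere,
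$$(E\circ y)'=\langle e-y',y'\rangle=-\|y'-e\|^2+\langle e-y',e\rangle.$$
If $\|y'-e\|\le2$, then $\|\alpha\|\le M+3$, and Lemma 2 bounds the last term by $\gamma$ when $s$ is small. Otherwise that term is at most $\frac12\|y'-e\|^2$. Consequently, for small $s$ and large $k$,
$$\frac12\int_0^s\|y_k'-e\|^2\,dt\le E(y_k(0))-E(y_k(s))+\gamma s\le E(y_k(0))+(2L+1)\gamma s.$$
Since $E(y_k(0))\to0$, the Cauchy–Schwarz inequality yields
$$\limsup_{k}\ \max_{t\le s}\|y_k(t)-te\|\le s\sqrt{2(2L+1)\gamma}.$$
As $x(t)=te+o(t)$ and $\gamma$ is arbitrary, (10) follows.

The last assertion is the case of a constant sequence. $\square$

We now obtain the counterpart of (K).

**Theorem 9** *Let $S$ be a d-hypomonotone cusco and let $x_0\in D$.*

(i) *There is a slow solution starting at $x_0$. Two such solutions agree until they reach an equilibrium.*

(ii) *If $S$ is single-valued, or if condition* (b) *of Theorem 8 holds, then any two solutions starting at $x_0$ agree until they reach an equilibrium.*

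(iii) *Suppose that $\Omega=H$, that $\|\xi\|\le C(1+\|x\|)$ for all $\xi\in S(x)$, and that the least-norm section $A^0$ is bounded on bounded subsets of $\operatorname{dom}A$. Then there is a slow solution on $[0,\infty)$ starting at $x_0$.*

**Proof** From each point $z\in D$ there starts a solution with initial velocity $-T^0(z)$: the constant one at an equilibrium, and that of Theorem 6 elsewhere. If $x_0$ is an equilibrium, the constant solution is slow. Otherwise let $x$ be given by Theorem 6, and let $s\in(0,c)$. By Theorem 6(i), the solution just described that starts from $x(s)$ at time $s$ agrees with $x$ immediately after $s$. So $x$ is slow on $[0,c)$.

If two solutions agree on $[0,s]$ and their value at $s$ is not an equilibrium, they agree slightly beyond $s$. This follows from Theorem 6(ii) in case (i), and from Theorem 8 in case (ii). Assertions (i) and (ii) follow.

For (iii), Zorn's lemma gives a slow solution on a maximal interval $[0,b)$. Suppose that $b<\infty$. The monotonicity of $A$ gives
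$$\frac d{dt}\|x-x_0\|\le\|A^0(x_0)\|+C(1+\|x\|),$$
so $x$ is bounded. Then $x'$ is bounded as well, since $\|T^0(x)\|\le\|A^0(x)\|+C(1+\|x\|)$. Hence $x$ has a limit at $b$, which lies in $\operatorname{dom}A$ by closedness. By (i) the solution extends beyond $b$, a contradiction. $\square$

**Remark 2.** The condition on $A^0$ holds for $A=0$ and for the normal cone of a nonempty closed convex set. Thus a Lipschitz d-weakly convex function on $H$ has a global subgradient flow, with or without a closed convex constraint. The flow is unique up to the first critical point of the corresponding problem.

## 4 Examples

In this section $A=0$. We first show that the preceding results cannot be obtained by localizing the hypomonotone theory.

**Proposition 10** *Let $H$ be separable and infinite-dimensional, and let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(0+)=0$. There is a Lipschitz d-weakly convex function $f\in C^1(H)$ such that, on every ball,*
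$$\inf_{x\ne y}\frac{\langle\nabla f(x)-\nabla f(y),x-y\rangle}{\|x-y\|\,\omega(\|x-y\|)}=-\infty .$$

**Proof** Let $\chi:H\to[0,1]$ be a smooth radial function, equal to $1$ near $0$ and to $0$ outside the unit ball. For $\|u\|=1$ put
$$g_u(x)=\sqrt{1+\|x\|^2}+2N^{-2}\cos(N\langle x,u\rangle)\chi(x).$$
For $\|h\|=1$ and $\|x\|\le1$,
$$D^2g_u(x)(h,h)\ge2^{-3/2}-2\langle h,u\rangle^2-O(1/N).$$
Fix $N$ large. Then $\|\nabla g_u\|\le2$, the map $\nabla g_u$ is Lipschitz, and $g_u$ is convex along every unit direction $h$ with $|\langle h,u\rangle|\le1/3$. Since $D^2g_u(0)(u,u)=-1$, there is $\lambda\in(0,1]$, independent of $u$, such that
$$\langle\nabla g_u(\lambda u)-\nabla g_u(0),u\rangle\le-\lambda/2.$$

Take an orthonormal sequence $(u_k)$, a dense sequence $(z_k)$, and $q=\lambda/64$. Define $f$ by $f(0)=0$ and the uniformly convergent series
$$\nabla f(x)=\sum_{k\ge1}q^k\,\nabla g_{u_k}\Big(\frac{x-z_k}{r_k}\Big),$$
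where the $r_k>0$ are chosen inductively below.

Given a unit vector $e$, we have $|\langle e,u_k\rangle|\le1/6$ for all but finitely many $k$. The corresponding terms are monotone along all directions within $1/6$ of $e$, and the other terms have a Lipschitz sum. So $\nabla f$ is d-hypomonotone.

Consider $\langle\nabla f(z_k+\lambda r_ku_k)-\nabla f(z_k),u_k\rangle$. The $k$-th term contributes at most $-\lambda q^k/2$. The later terms contribute at most $4q^{k+1}/(1-q)\le\lambda q^k/8$. Choose $r_k\le1/k$ so small that the earlier terms contribute at most $\lambda q^k/8$, and that $\omega(\lambda r_k)\le q^k/k$. The quotient in the statement is then at most $-\lambda k/4$ for this pair of points. Every ball contains infinitely many such pairs. $\square$

**Remark 3.** In the plane, take orthonormal vectors $e,u$, repeat the construction with $u_k=u$ for all $k$, and set $S=\nabla f-e$. Since $\|\nabla f\|\le2/63$, the field $S$ is monotone along all directions close to its own values. Theorem 8(a) gives forward uniqueness from every point, although $S$ violates the modulus $\omega$ on every disc.

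**Remark 4.** The cone in Theorem 6 can be neither reduced to its axis nor moved elsewhere. Let $g(y)=\operatorname{sign}(y)\sqrt{|y|}$ and $S(s,y)=(2g(y)-1,-g(y))$ on $\mathbb R^2$. This field is constant along $v_0=(1,0)$ and monotone along all directions close to $(1,1)$. Yet $(t,0)$ and $(t-t^2/2,\,t^2/4)$ are both solutions leaving the origin with velocity $v_0$.

For the last two examples let $H=\mathbb Re\oplus L^2([0,1];\mathbb C)$, regarded as a real Hilbert space, with $\|e\|=1$. For $\sigma\in(0,1]$ let $w(\ell)\in L^2$ be the function $\lambda\mapsto\exp(i\sigma\ell\lambda)$. Then
$$\|w\|=1,\qquad\langle w,w'\rangle=0,\qquad\langle w,w''\rangle=-\|w'\|^2=-\sigma^2/3,\qquad\|w^{(j)}\|\le\sigma^j.$$
By the Riemann–Lebesgue lemma, $w$ and its derivatives tend weakly to $0$ as $\ell\to-\infty$.

For $x\ne0$ we write $\hat x=x/\|x\|$, and we evaluate $w$ and its derivatives at $\ell=\log\|x\|$. For every unit vector $u$ it follows that
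$$|\langle w,h\rangle|+|\langle w',h\rangle|+|\langle w'',h\rangle|\to0\qquad\text{as }(x,h)\to(0,u).\tag{11}$$

**Proposition 11** *There is a bounded d-hypomonotone cusco $S$ on $H$, with $0\notin S(0)$, that has two solutions starting at $0$ and differing at all positive times.*

**Proof** Take $\sigma=1$ and $\mu=2-1/\sqrt2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1/\sqrt2,\infty)$. Define
$$S(0)=\overline B(-2e,1),\qquad S(x)=\hat x-2e-\chi(\langle\hat x,w\rangle)(2w+\mu w')\quad(x\ne0).$$
This operator is bounded and is smooth away from $0$. It is a cusco because its last term tends weakly to $0$ as $x\to0$.

We check d-hypomonotonicity at $0$ in a direction $u$. For unit $h$, by (11),
$$\|x\|\langle DS(x)h,h\rangle=1-\langle\hat x,h\rangle^2+o(1)\qquad\text{as }(x,h)\to(0,u).$$
The error term vanishes unless $\langle\hat x,w\rangle\ge1/2$, and in that case $|\langle\hat x,h\rangle|\le\sqrt3/2+o(1)$. So $S$ is monotone on segments near $0$ that avoid $0$ and have direction near $u$. On such segments through $0$, the cutoff vanishes by (11), and $S$ agrees with the monotone operator $\partial\|\cdot\|-2e$.

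The curve $x(t)=te$ is a solution. So is
$$y(t)=\mu t\,\big(e+w(\log(\sqrt2\mu t))\big),\qquad y(0)=0.$$
Indeed $\|y\|=\sqrt2\mu t$ and $\hat y=(e+w)/\sqrt2$, whence $-S(y)=\mu(e+w+w')=y'$. $\square$

Thus cyclicity cannot be dropped from Theorem 8(b). It does not, however, give uniqueness at an equilibrium.

**Proposition 12** *There is a d-weakly convex function $f\in C^1(H)$, with $\nabla f(0)=0$, whose gradient flow has a nonconstant slow solution starting at $0$.*

**Proof** Put $\nu=\frac32(1+\sigma^2/3)^{-1}$, $f(0)=0$, and
$$f(x)=\|x\|^{3/2}-2\|x\|^{-1/2}\langle x,w\rangle^2-\nu\|x\|^{1/2}\langle x,w'\rangle\qquad(x\ne0).$$
The function is smooth away from $0$ and $\nabla f(x)=O(\|x\|^{1/2})$, so it is $C^1$ with $\nabla f(0)=0$.

For unit $h$ write $a=\langle\hat x,w\rangle$, $b=\langle\hat x,h\rangle$ and $m=\langle w,h\rangle$. Every term of the Hessian that contains a derivative of $w$ is $O(\sigma)\|x\|^{-1/2}$, uniformly in $x$ and $h$. Therefore
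$$\|x\|^{1/2}D^2f(x)(h,h)=\tfrac32\big(1-\tfrac12b^2\big)+a^2\big(1-\tfrac52b^2\big)+4abm-4m^2+O(\sigma).$$
Since $a^2+b^2\le1+|m|$, the right side is at least
$$\tfrac34-\tfrac58-O(|m|)-O(\sigma).$$
Fix $\sigma$ so small that the last error is at most $1/16$. By (11), the Hessian is then positive for $(x,h)$ close to $(0,u)$, whatever the unit vector $u$. As $\nabla f$ is continuous at $0$, it is d-hypomonotone.

At a point $x=r\,w(\log r)$, differentiation gives
$$-\nabla f(x)=r^{1/2}\Big(\big(\tfrac32-\tfrac{\nu\sigma^2}3\big)w+\nu w'\Big)=\nu r^{1/2}(w+w').$$
Thus $y(t)=r(t)\,w(\log r(t))$, with $r(t)=\nu^2t^2/4$ and $y(0)=0$, is a $C^1$ solution. $\square$

Existence does not extend to the larger class of submonotone operators considered in [4]. Every continuous field is submonotone, and Godunov [7] showed that Peano's theorem fails in every infinite-dimensional Banach space. His example becomes autonomous once time is added as a coordinate.

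The following table collects the conclusions for $x'\in-S(x)$, where $S$ is a cusco on a Hilbert space. The first row is classical, and "no" means that a counterexample exists.

| $S$ | local existence | uniqueness before an equilibrium | uniqueness from an equilibrium |
|---|---|---|---|
| hypomonotone | yes | yes | yes |
| cyclically hypomonotone | yes | yes | no |
| d-hypomonotone | yes | among slow solutions, not among all | no |
| submonotone | no | no | no |
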